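# The Inexact Splitting Method: a short convergence proof based on a two-sided inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof that the Inexact Splitting Method of Signoretto, Tran Dinh, De Lathauwer and Suykens converges, under the original hypotheses and with the original stopping rule. The published proof combines a linear rate for gradient projection with a convergence theorem for the inexact Douglas-Rachford iteration. Ours neither cites nor reproves these general results, and never introduces the exact solution of the inner problem. One subgradient inclusion shows that the inner loop stops and describes its output. One two-sided inequality then gives boundedness, vanishing of the residual and convergence of the iterates.

**Keywords** Douglas-Rachford splitting · Inexact proximity operator · Gradient projection · Backward error · Quasi-Fejér monotonicity

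## 1 Introduction

Splitting methods minimize a sum of convex functions by treating one term at a time. When the step for one term has no closed form, it is computed by an inner loop that must be stopped early. This happens in the tensor learning framework of Signoretto et al. (2014), whose transductive and inductive problems are solved by one template, the Inexact Splitting Method (ISM). Their main result, Theorem 1, states that ISM converges to a minimizer. Our goal is to prove that theorem as simply as possible.

### 1.1 Related literature

The exact Douglas-Rachford iteration was analyzed by Lions and Mercier (1979). Summable errors were admitted by Eckstein and Bertsekas (1992), through the proximal point algorithm, and by Combettes (2004, 2009), through the Krasnosel'skiĭ-Mann theorem. These results measure the error as the distance to an exact resolvent. Signoretto et al. (2014) control that distance with a linear rate from Nesterov (2003) and then invoke Combettes (2009). Chaux et al. (2009) had treated a closely related nested scheme, also by means of a linear rate.

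One can instead measure the residual in the optimality condition of the subproblem. This idea goes back to Rockafellar (1976); see Eckstein and Yao (2016) and Alves and Geremia (2017) for splitting methods, and Lauga and Vaiter (2026) for a comparison of error models. The closest work to ours is Svaiter (2011), which proves convergence with summable residuals using a distance to the primal-dual solution set of Eckstein and Svaiter (2008). That proof still compares each computed step with an exact one. Its streamlined version (Svaiter 2018) gives up the errors, and so does not cover ISM.

### 1.2 Contributions

The theorem is not new, and neither are the basic tools. The subgradient produced by a gradient projection step is standard, see e.g. Nesterov (2013). The closing cluster point argument is the usual quasi-Fejér one, see Combettes (2001).

Our contribution is an arrangement that removes the steps between these tools. First, we read both the termination and the accuracy of the inner loop from the same inclusion, so that no rate is needed. Second, we evaluate Svaiter's primal-dual distance at the *computed* point and trap it between two consecutive values of the distance used by Lions and Mercier. The lower bound holds however large the error is, and in the upper bound the error enters only through the triangle inequality.

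### 1.3 Outline

Section 2 fixes the notation and Sect. 3 states the problem. Section 4 contains the algorithm, the theorem and a comparison with earlier arguments; Sect. 5 concludes. Appendix A proves the textbook optimality condition, for completeness. The convergence proof is Appendix B.

## 2 Notation and preliminaries

Throughout, $\mathscr W$ is a finite dimensional real inner product space. For a proper, lower semicontinuous, convex function $\phi:\mathscr W\to\mathbb R\cup\{+\infty\}$, we write $a\in\partial\phi(p)$ when
$$\phi(x)\ge\phi(p)+\langle a,x-p\rangle\quad\text{for all }x\in\mathscr W. \tag{1}$$
The minimizer of $\phi+\frac12\|\cdot-s\|^2$ is denoted by $\operatorname{prox}_\phi(s)$. If $\phi$ is the indicator $\delta_{\mathscr C}$ of a non-empty closed convex set, equal to $0$ on $\mathscr C$ and $+\infty$ elsewhere, this minimizer is the projection $P_{\mathscr C}(s)$.

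**Proposition 1** (Basic facts about subgradients)

(i) *If $a\in\partial\phi(p)$ and $a'\in\partial\phi(p')$, then $\langle p-p',a-a'\rangle\ge0$.*

(ii) *If $a_j\in\partial\phi(p_j)$ and $(p_j,a_j)\to(p,a)$, then $a\in\partial\phi(p)$.*

(iii) *If $p=\operatorname{prox}_\phi(s)$, then $s-p\in\partial\phi(p)$.*

*Proof* For (i), add two instances of (1). For (ii), pass to the limit in (1) using lower semicontinuity. For (iii), comparing $p$ with $p+t(x-p)$ for $0<t\le1$ gives $0\le\phi(x)-\phi(p)+\langle p-s,x-p\rangle+\frac t2\|x-p\|^2$; let $t\to0$. □

## 3 General problem setting

### 3.1 The optimization problem

As in Signoretto et al. (2014), the problem is
$$\underset{x\in\bar{\mathscr C}}{\text{minimize}}\quad\bar f(x)+\bar g(x). \tag{2}$$
Here $\bar f,\bar g:\mathscr W\to\mathbb R$ are convex, $\bar f$ has an $L_{\bar f}$-Lipschitz gradient, and $\bar{\mathscr C}\subseteq\mathscr W$ is non-empty, closed and convex.

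### 3.2 Stationary pairs

Given $\tau>0$, we put
$$f:=\tau\bar f,\qquad g:=\tau\bar g,\qquad L:=\tau L_{\bar f},\qquad F:=f+\delta_{\bar{\mathscr C}}.$$
We call a pair $(y,w)$ *stationary* if
$$w-y\in\partial F(y)\quad\text{and}\quad y-w\in\partial g(y). \tag{3}$$
This is the usual optimality condition for (2), cf. Rockafellar (1970, Theorem 23.8).

**Proposition 2** (Optimality condition) *A point $y$ solves* (2) *if and only if $(y,w)$ is stationary for some $w$.*

*Proof* The standard argument is recalled in Appendix A. □

## 4 The algorithm and its convergence

### 4.1 The Inexact Splitting Method

**Algorithm 1** (ISM, Signoretto et al. 2014) Choose $\epsilon_0>0$, $\sigma>1$, $\tau>0$ and $w^{(0)}\in\mathscr W$, and let $\kappa:=\sqrt{L(L+1)}+L$. For $k=0,1,2,\dots$ do the following.

1. Set $\eta_k:=\epsilon_0/(k+1)^\sigma$.
2. With $z:=w^{(k)}$ and $u^{(0)}:=z$, iterate
$$u^{(t+1)}:=P_{\bar{\mathscr C}}\Big(u^{(t)}-\frac{\nabla f(u^{(t)})+u^{(t)}-z}{L+1}\Big) \tag{4}$$
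until $\kappa\|u^{(t+1)}-u^{(t)}\|\le\eta_k$. Then set $y^{(k)}:=u^{(t+1)}$.
3. Set $r^{(k)}:=\operatorname{prox}_g(2y^{(k)}-w^{(k)})$.
4. Set $w^{(k+1)}:=w^{(k)}+r^{(k)}-y^{(k)}$.

Only the notation differs from the original. Dividing the numerator and denominator in (4) by $\tau$ recovers the step size $1/(L_{\bar f}+1/\tau)$, and the original tolerance $\epsilon^{(k)}$ is $\eta_k/\kappa$.

### 4.2 Convergence based on a two-sided inequality

The proof rests on two observations.

1. The point $y^{(k)}$ satisfies the optimality condition of the inner problem exactly, once $w^{(k)}$ is moved by at most $\eta_k$.
2. For a stationary pair $(y,w)$, the distances
$$d_k:=\|w^{(k)}-w\|,\qquad m_k:=\Big(\|y^{(k)}-y\|^2+\|(w^{(k)}-y^{(k)})-(w-y)\|^2\Big)^{1/2}$$
then satisfy
$$d_{k+1}^2+\|r^{(k)}-y^{(k)}\|^2\ \le\ m_k^2\ \le\ (d_k+2\eta_k)^2. \tag{5}$$

**Theorem 1** (Signoretto et al. 2014) *Suppose that* (2) *has a solution. For all $\epsilon_0>0$, $\sigma>1$, $\tau>0$ and $w^{(0)}\in\mathscr W$, every inner loop of Algorithm 1 stops, and $y^{(k)}$ converges to a solution of* (2).

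*Proof* The complete argument is in Appendix B. □

*Remark 1* (Freedom in the inner loop) The proof uses only that $\kappa\ge2L$ and that the $\eta_k$ are positive and summable. The choice of $u^{(0)}$ plays no role, so warm starts are covered.

*Remark 2* (Extended-valued penalties) Finiteness of $\bar g$ serves only to produce a stationary pair. Whenever such a pair exists, Appendix B applies unchanged to any proper, lower semicontinuous, convex $\bar g$.

### 4.3 Comparison with earlier arguments

Table 1 shows in what sense the proof is simpler than the published one and than that of Svaiter (2011), the most direct earlier treatment of summable errors that we know. The theorems of Combettes and Svaiter are more general than Theorem 1, since they concern monotone operators in Hilbert space. The table therefore omits all work related to weak convergence.

**Table 1** Ingredients of the three arguments

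| | Published proof, with the results it cites | Svaiter (2011) | Appendix B |
|---|---|---|---|
| Inner loop | linear rate, then a distance estimate | not treated | one inclusion |
| Comparison with exactly solved subproblems | yes | yes | no |
| Reflection operators and Krasnosel'skiĭ-Mann theorem | yes | no | no |
| Vanishing of $r^{(k)}-y^{(k)}$ | inside that theorem | uniform bound, linearized square root, summation | read off from (5) |

## 5 Concluding remarks

We have derived the convergence of ISM from two inclusions satisfied by the computed iterates. One never needs to know the limit of the inner loop or how fast it is approached. The argument is qualitative: its last step uses compactness, and, like the original theorem, it gives no rate for $y^{(k)}$.

## Appendix A: Proof of Proposition 2

If (3) holds, adding the two subgradient inequalities shows that $y$ minimizes $F+g$.

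Conversely, let $y$ solve (2). Then the non-empty convex sets
$$\{(x,t):t>g(x)-g(y)\}\quad\text{and}\quad\{(x,t):t\le F(y)-F(x)\}$$
in $\mathscr W\times\mathbb R$ are disjoint, so a hyperplane separates them. It is not vertical, because the first set projects onto all of $\mathscr W$. Hence it is the graph of an affine function $\ell$ with
$$F(y)-F(x)\le\ell(x)\le g(x)-g(y)\quad\text{for all }x.$$
Taking $x=y$ gives $\ell(y)=0$, so $\ell(x)=\langle y-w,x-y\rangle$ for some $w$. The two inequalities now read (3). □

## Appendix B: Proof of Theorem 1

**Lemma 1** (Inner loop) *Step 2 stops, and there is a vector $e^{(k)}$ with $\|e^{(k)}\|\le\eta_k$ such that*
$$w^{(k)}+e^{(k)}-y^{(k)}\in\partial F(y^{(k)}),\qquad 2y^{(k)}-w^{(k)}-r^{(k)}\in\partial g(r^{(k)}). \tag{6}$$

*Proof* Let $u=u^{(t)}$ and $v=u^{(t+1)}$, and put
$$e:=L(u-v)-\big(\nabla f(u)-\nabla f(v)\big).$$
Since $\nabla f$ is $L$-Lipschitz, $\langle e,u-v\rangle\ge0$ and $\|e\|\le2L\|u-v\|\le\kappa\|u-v\|$.

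By Proposition 1(iii), applied to the projection in (4), the vector $n:=L(u-v)-\nabla f(u)+z-v$ satisfies $\langle n,x-v\rangle\le0$ for all $x\in\bar{\mathscr C}$. As $f$ is convex,
$$z+e-v=\nabla f(v)+n\in\partial F(v). \tag{7}$$
In particular $F(u)\ge F(v)+\langle z-v,u-v\rangle$. With $q:=F+\frac12\|\cdot-z\|^2$, this says that
$$q(u)\ge q(v)+\tfrac12\|u-v\|^2.$$
Now $q(u^{(1)})$ is finite, and $q$ is bounded below because $f$ has an affine minorant. The steps of (4) therefore tend to zero, and the stopping test is eventually met. At that step $\|e\|\le\eta_k$, and (7) is the first inclusion in (6). The second is Proposition 1(iii). □

**Lemma 2** (Outer loop) *Inequality* (5) *holds for every stationary pair $(y,w)$ and every $k$.*

*Proof* Write $Y=y^{(k)}-y$, $R=r^{(k)}-y$, $W=w^{(k)}-w$ and $e=e^{(k)}$. Proposition 1(i), applied to (3) and (6), gives
$$\langle R,\,2Y-W-R\rangle\ge0\quad\text{and}\quad\langle Y,\,W+e-Y\rangle\ge0.$$
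Since $w^{(k+1)}-w=W-Y+R$, the first of these yields the left half of (5):
$$\|W-Y+R\|^2+\|R-Y\|^2=\|W-Y\|^2+\|Y\|^2-2\langle R,\,2Y-W-R\rangle\le m_k^2.$$
The second says that $\|Y\|^2+\|W+e-Y\|^2\le\|W+e\|^2$. With the triangle inequality in $\mathscr W\times\mathscr W$, it yields the right half:
$$m_k=\|(Y,\,W-Y)\|\le\|(Y,\,W+e-Y)\|+\|e\|\le\|W+e\|+\|e\|\le d_k+2\eta_k.\qquad\square$$

We can now prove the theorem. Take any stationary pair; one exists by Proposition 2. Since $\sigma>1$, the $\eta_k$ are summable. By (5), the non-negative sequence $d_k+2\sum_{j\ge k}\eta_j$ is non-increasing, so $d_k$ converges. Then (5) also shows that $r^{(k)}-y^{(k)}\to0$ and that $(y^{(k)},w^{(k)})$ is bounded.

Let $(\hat y,\hat w)$ be a cluster point of this sequence. Passing to the limit in (6) along a subsequence, by Proposition 1(ii), shows that $(\hat y,\hat w)$ is stationary. Hence $\hat y$ solves (2), and the previous paragraph applies to this pair. Its sequence $d_k$ converges and has a subsequence tending to $0$, so $d_k\to0$. Finally, (5) gives
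$$\|y^{(k)}-\hat y\|\le m_k\le d_k+2\eta_k\to0.\qquad\square$$
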